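# Sensitivity Analysis in Convex Vector Optimization through Delta-Convex Selections of the Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal value of a scalar convex program is a convex function of the right-hand side. We prove vector counterparts of this fact under Slater's condition, letting the scalarizing functional vary in an arbitrarily small ball. If there are finitely many objectives, the upper images are closed, and the scalarizations near $T$ are bounded below, then every $T$-optimal value lies on a delta-convex selection of the efficient set. The right-hand side may range in any Banach space. When that space is separable, the selection is tangentially regular outside countably many delta-convex hypersurfaces, and its circatangent derivative is minus a Lagrange operator. For one parameter, any Banach objective space and compactly generated upper images, the selection can be made convex for all the admitted functionals at once. With two constraints and an infinite-dimensional objective space, a delta-convex selection need not exist, even locally.

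**Keywords** Convex vector optimization · Sensitivity analysis · Efficient selection · Delta-convex map · Circatangent derivative

**Mathematics Subject Classification** 90C25 · 90C29 · 90C31 · 54C65

## 1 Introduction

This paper studies how the efficient values of a convex vector program move when its right-hand side changes. For one objective, the answer rests on the convexity of the optimal value. Convexity gives directional derivatives everywhere, derivatives given by Lagrange multipliers outside a thin set and, in finite dimensions, second derivatives almost everywhere.

With several objectives, the optimal value is replaced by an efficient set, which need be neither convex nor closed. One way to handle it is to select one efficient point for each right-hand side. Balbás and Jiménez Guerra [1] select $T$-optimal points, which minimize the composition of the objective with a fixed positive map $T$. The differentiability of such a selection has to be assumed, or derived from smoothness and second-order conditions as in [2].

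Another way is to differentiate a set-valued map. Contingent derivatives are used in [3, 4] and, more recently, in [5]. García and Melguizo Padial [6] use the circatangent, or Clarke, derivative, which is stable under changes of the base point. They prove that the $T$-optimal value map is tangentially regular, provided that the dual solution map is lower semicontinuous and tangentially regular and its composition with $T$ is continuously differentiable. They warn that the circatangent cone can reduce to zero, and they close by proposing to let $T$ vary.

The warning is justified. In Example 4.1, with one constraint and two objectives, the cone is zero for every strictly positive functional and every right-hand side. We show that an arbitrarily small freedom in $T$ restores the regularity of the scalar case, with no assumption on the dual solutions. The appropriate class is that of delta-convex (d.c.) maps [7, 8]; in finite dimensions, these are the maps whose coordinates are differences of convex functions. Under Slater's condition, the results are as follows.

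- With **finitely many objectives**, closed upper images, and scalarizations bounded below near $T$, a global d.c. efficient selection passes through each $T$-optimal value. There is no restriction on the number of constraints (Theorem 4.1).
- With **one parameter** and compactly generated upper images in any Banach space, there is a selection that is optimal for functionals in a given weak\* compact convex set of strictly positive functionals, and convex for all of them. It is d.c. if that set contains a ball (Theorem 4.2).
- With **two constraints and infinitely many objectives**, there may be no efficient selection that is d.c. on any open set, even for compact data (Theorem 4.4).

The usual selection methods do not give these results. Steiner points provide regular selections of convex-valued maps [9, Chap. 9], [10], but an average of efficient points is generally not efficient. Moving along a fixed direction, as in [11], only guarantees weak efficiency. The parametric variational principle of [12] gives continuous dependence. We know of no earlier result that gives d.c. efficient selections for general convex programs.

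The paper is organized as follows. Section 2 fixes the notation. Section 3 constructs a d.c. choice of an almost stationary point of a convex function, which is our main tool. Section 4 contains the selection theorems, the sensitivity theorem and the counterexamples. Section 5 lists some remaining questions.

## 2 Notation and Preliminaries

Let $Y$ and $Z$ be Banach spaces ordered by closed convex cones $Y_+$ and $Z_+$, with $Y_+$ pointed. Let $D$ be a convex subset of a real vector space, and let $f:D\to Y$ and $g:D\to Z$ be convex for these orders. We consider the program
$$
\operatorname{Min} f(x)\quad\text{s.t.}\quad x\in D,\ g(x)\le b, \tag{1}
$$
for $b$ in a non-empty open convex set $V\subset Z$. **Slater's condition is assumed throughout:** for each $b\in V$ there is $x\in D$ with $b-g(x)\in\operatorname{int}Z_+$.

The upper image and the scalarized values are
$$
P(b):=\{f(x):x\in D,\ g(x)\le b\}+Y_+,\qquad v(b,T):=\inf_{y\in P(b)}Ty\quad(T\in Y^*).
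$$
The graph of $P$ is convex, so $v$ is convex in $b$. It is concave in $T$. A point $y\in P(b)$ is *efficient* iff $P(b)\cap(y-Y_+)=\{y\}$. An *efficient selection* assigns to each $b$ an efficient point of $P(b)$. We say that $P(b)$ is *compactly generated* iff it is the sum of a compact set and $Y_+$.

A functional $T$ is *strictly positive* iff $T>0$ on $Y_+\setminus\{0\}$. For such a $T$, let $\Upsilon_T(b)$ be the set of minimizers of $T$ on $P(b)$. Its elements, the *$T$-optimal values*, are efficient and are values of $f$ at feasible points. For a set $\Lambda$ of such functionals, put $\Upsilon_\Lambda(b):=\bigcup_{T\in\Lambda}\Upsilon_T(b)$. We also set
$$
\mathcal T:=\operatorname{int}\{T\in Y^*: v(b,T)>-\infty\text{ for all }b\in V\}.
$$
Every element of $\mathcal T$ is strictly positive. The converse holds if $Y=\mathbb R^p$ and $f(D)$ is bounded.

Suppose that $v(b,T)$ is finite. A *Lagrange $T$-multiplier* at $b$ is an $L\in Z^*$, non-negative on $Z_+$, such that
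$$
v(b,T)=\inf_{x\in D}\{Tf(x)+L(g(x)-b)\}.
$$
By classical duality, these multipliers are the negatives of the subgradients of $v(\cdot,T)$ at $b$, and Slater's condition guarantees that one exists.

Let $A$ be a subset of a normed space and $a\in A$. A vector $u$ is in the *contingent cone* iff $a+t_nu_n\in A$ for some $t_n\downarrow0$ and $u_n\to u$. It is in the *adjacent cone* iff such $u_n$ exist for every $t_n\downarrow 0$. It is in the *circatangent cone* iff, for all $t_n\downarrow0$ and $A\ni a_n\to a$, there are $u_n\to u$ with $a_n+t_nu_n\in A$.

Applied to the graph of a map $\sigma$, the first and third cones define the derivatives $D\sigma$ and $C\sigma$. The map is *derivable* iff the first two cones coincide, and *tangentially regular* iff all three do [9].

A continuous map $\sigma$ from an open convex subset of a Banach space into $Y$ is *d.c.* iff there is a continuous convex function $\varphi$, called a *control*, such that $y^*\sigma+\varphi$ is convex whenever $\|y^*\|\le1$. For $Y=\mathbb R^p$, this means that each coordinate is a difference of continuous convex functions.

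A *d.c. hypersurface* in $Z$ is a set $\{z+\chi(z)e:z\in H\}$, where $H$ is a closed subspace of codimension one, $e\notin H$, and $\chi$ is a difference of Lipschitz convex functions. Zajíček [13] proved that, in a separable Banach space, the points where a continuous convex function is not Gâteaux differentiable are covered by countably many d.c. hypersurfaces.

We will also use the following elementary fact.

**(F)** Convex functions that are uniformly bounded above on a ball, and uniformly bounded below at its centre, have a common Lipschitz constant on the concentric ball of half the radius.

The Euclidean norm is denoted by $|\cdot|$.

## 3 A Delta-Convex Choice of Almost Stationary Points

Let $\mathcal V_n$ be the set of convex $1$-Lipschitz functions $\phi:\mathbb R^n\to\mathbb R$ such that $\phi-|\cdot|$ is bounded, with the uniform distance. We look for a point at which $\phi$ has a small subgradient and which depends on $\phi$ in a d.c. way.

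**Definition 3.1** A family $(\phi_z)_{z\in\Omega}$ in $\mathcal V_n$, indexed by a convex set, is *convex* iff $(z,a)\mapsto\phi_z(a)$ is convex. A functional $\kappa:\mathcal V_n\to\mathbb R$ is *admissible* iff it is Lipschitz and $z\mapsto\kappa(\phi_z)$ is convex for every convex family. A map $\mathcal V_n\to\mathbb R^k$ has *property $\mathcal D$* iff each coordinate is a difference of two admissible functionals.

Property $\mathcal D$ is preserved by linear combinations. The next lemma adapts Hartman's composition theorem [7].

**Lemma 3.1** Let $E:\mathcal V_n\times\mathbb R^k\to\mathcal V_l$ be Lipschitz. Suppose that the family $E(\phi_z,a)$, indexed by $(z,a)$, is convex whenever $(\phi_z)$ is convex. If $\alpha:\mathcal V_n\to\mathbb R^k$ and $s:\mathcal V_l\to\mathbb R^j$ have property $\mathcal D$, then so does $\phi\mapsto s(E(\phi,\alpha(\phi)))$.

*Proof* It suffices to treat an admissible functional $\kappa$ in place of $s$. Write $\alpha_i=\alpha_i^+-\alpha_i^-$ with $\alpha_i^\pm$ admissible, and let $M$ be a Lipschitz constant of $\kappa\circ E$ in its second variable. For a convex family $(\phi_z)$, the function
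$$
(z,a^+,a^-)\longmapsto \kappa\big(E(\phi_z,a^+-a^-)\big)+M\sum_i(a_i^++a_i^-)
$$
is convex, and it is non-decreasing in each $a_i^\pm$. It therefore stays convex when we substitute the convex functions $a_i^\pm=\alpha_i^\pm(\phi_z)$. Thus, with $\lambda:=M\sum_i(\alpha_i^++\alpha_i^-)$, both $\lambda$ and $\kappa(E(\cdot,\alpha(\cdot)))+\lambda$ are admissible. $\square$

Our starting point is a version of the functional Steiner point of Sellke [14]. It need not be almost stationary, but it is the midpoint of a segment on which $\phi$ is almost minimal.

**Lemma 3.2** Let $n\ge1$ and $0<\eta<1/\sqrt n$. There is a map $c:\mathcal V_n\to\mathbb R^n$ with property $\mathcal D$ such that, for every $\phi$, some $w\in\mathbb R^n$ satisfies
$$
\phi(c(\phi)\pm w)\le\min\phi+2n\eta|w|. \tag{2}
$$

*Proof* The conjugate $\phi^*$ is finite on the unit ball, hence Lipschitz on $[-\eta,\eta]^n$. Let $X$ be uniformly distributed in this cube. Put $A:=\nabla\phi^*(X)$ and $c(\phi):=\mathbb EA$.

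Let $X^{i,\pm}$ be $X$ with its $i$-th coordinate replaced by $\pm\eta$. Then
$$
c_i(\phi)=\frac{\mathbb E\phi^*(X^{i,+})-\mathbb E\phi^*(X^{i,-})}{2\eta}.
$$
For $|x|\le1$, the functional $-\phi^*(x)=\inf_a\{\phi(a)-x\cdot a\}$ is admissible, with Lipschitz constant $1$. So are averages of such functionals. Hence $c$ has property $\mathcal D$.

Put $m:=\min\phi=-\phi^*(0)$ and $\delta:=\mathbb E\phi(A)-m\ge0$. We have $\phi(A)=A\cdot X-\phi^*(X)$ almost surely, and $\mathbb E\phi^*(X)\ge\phi^*(0)$. Thus $\delta\le\mathbb E(A\cdot X)$.

Choose $i$ with $\mathbb E(A_iX_i)\ge\delta/n$, and set $w:=\mathbb E(X_iA)/\eta$. Then $\delta\le n\eta|w|$. The weights $1\pm X_i/\eta$ lie in $[0,2]$ and have mean one. Jensen's inequality gives
$$
\phi(c(\phi)\pm w)-m\le\mathbb E\big[(1\pm X_i/\eta)(\phi(A)-m)\big]\le2\delta\le2n\eta|w|.\qquad\square
$$

The next lemma uses the norm penalization of Brøndsted and Rockafellar [15].

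**Lemma 3.3** Let $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, convex, lower semicontinuous and bounded below. For $\varepsilon>0$, put
$$
h_\varepsilon(a):=\inf_x\Big\{\frac{h(x)}{2\varepsilon}+|x|+|a-x|\Big\}. \tag{3}
$$
Then $h_\varepsilon\in\mathcal V_n$. If $\partial h_\varepsilon(a)$ contains a vector of norm at most $1/2$, then $\partial h(a)$ contains a vector of norm at most $3\varepsilon$, and
$$
h(a)+\varepsilon|a|\le h(0). \tag{4}
$$

*Proof* The function $h_\varepsilon$ is convex and $1$-Lipschitz, and $h_\varepsilon(a)\ge |a|+\inf h/(2\varepsilon)$. Hence it belongs to $\mathcal V_n$.

Let $\xi\in\partial h_\varepsilon(a)$ with $|\xi|\le1/2$. Put $H:=h/(2\varepsilon)+|\cdot|$, and let $x$ attain the infimum in (3). For all $x',a'$,
$$
H(x')+|a'-x'|\ge H(x)+|a-x|+\xi\cdot(a'-a).
$$
Taking $a'=x'=x$ gives $x=a$. Taking $a'=x'$ then gives $\xi\in\partial H(a)$.

By the sum rule, $\zeta:=2\varepsilon(\xi-\nu)\in\partial h(a)$ for some $\nu$ with $|\nu|\le1$ and $\nu\cdot a=|a|$. Therefore $|\zeta|\le3\varepsilon$ and $h(0)\ge h(a)-\zeta\cdot a\ge h(a)+\varepsilon|a|$. $\square$

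**Theorem 3.1** For each $n\ge0$ there is a map $s_n:\mathcal V_n\to\mathbb R^n$ with property $\mathcal D$ such that, for every $\phi\in\mathcal V_n$, the set $\partial\phi(s_n(\phi))$ contains a vector of norm at most $1/2$.

*Proof* We argue by induction, the case $n=0$ being trivial. We will correct the point $c(\phi)$ within each coordinate hyperplane in turn. One of these corrections succeeds, the earlier ones are too short to interfere, and the later ones do nothing.

*Construction.* Put
$$
\varepsilon_j:=\tfrac12(6\sqrt n)^{\,j-n-1}\quad(1\le j\le n+1),\qquad \eta:=\frac{\varepsilon_1^2}{4n}.
$$
Identify $H_j:=\{x\in\mathbb R^n:x_j=0\}$ with $\mathbb R^{n-1}$. Let $E_j(\phi,a)\in\mathcal V_{n-1}$ be the function (3), with $\varepsilon=\varepsilon_j$ and with $h$ the restriction of $\phi(a+\cdot)$ to $H_j$. Define
$$
a^0:=c(\phi),\qquad a^j:=a^{j-1}+s_{n-1}\big(E_j(\phi,a^{j-1})\big),\qquad s_n(\phi):=a^n,
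$$
where the $j$-th increment is regarded as a vector of $H_j$.

Each $E_j$ is Lipschitz. It satisfies the convexity hypothesis of Lemma 3.1, because partial minimization preserves convexity. By Lemmas 3.1 and 3.2, every $a^j$ has property $\mathcal D$ as a function of $\phi$.

*The small subgradient.* Since $\phi$ is finite, each subgradient of its restriction to an affine hyperplane is the projection of a subgradient of $\phi$. Lemma 3.3 therefore provides $\xi^j\in\partial\phi(a^j)$ whose projection onto $H_j$ has norm at most $3\varepsilon_j$. It also gives
$$
\varepsilon_j|a^j-a^{j-1}|\le\phi(a^{j-1})-\phi(a^j). \tag{5}
$$
Let $m:=\min\phi$, and let $w$ satisfy (2). By convexity, $\phi(a^0)\le m+2n\eta|w|$. Summing (5), we obtain
$$
|a^j-a^0|\le 2n\eta|w|/\varepsilon_1\qquad(1\le j\le n). \tag{6}
$$
If $w=0$, then $a^n=a^0$ minimizes $\phi$, and we are done.

Otherwise, choose $j$ with $|w_j|\ge|w|/\sqrt n$, and write $\xi:=\xi^j$. As $\phi$ is $1$-Lipschitz, (2) and (6) yield
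$$
\pm\,\xi\cdot w\le\phi(a^j\pm w)-m\le2n\eta|w|(1+1/\varepsilon_1)\le\varepsilon_1|w|.
$$
Hence $|\xi_j||w_j|\le\varepsilon_1|w|+3\varepsilon_j|w|$, so $|\xi_j|\le4\sqrt n\,\varepsilon_j$. It follows that
$$
|\xi|\le5\sqrt n\,\varepsilon_j<\varepsilon_{j+1}\le\tfrac12.
$$
Finally, suppose that $k>j$ and $a^{k-1}=a^j$. By (5),
$$
\varepsilon_k|a^k-a^j|\le\phi(a^j)-\phi(a^k)\le|\xi|\,|a^k-a^j|,
$$
which forces $a^k=a^j$. Thus $a^n=a^j$, and $\xi$ is the required subgradient. $\square$

## 4 Sensitivity Analysis

We begin with the main result. It provides all the selections at once, through a single map.

**Theorem 4.1** Let $Y=\mathbb R^p$, and suppose that $P(b)$ is closed for every $b\in V$. Let $\Lambda\subset Y^*$ be non-empty, compact and convex. Let $\theta>0$ be such that the closed $\theta$-neighbourhood $\Lambda_\theta$ of $\Lambda$ lies in $\mathcal T$. Then there is a d.c. map $r:V\times Y\to Y$ such that:

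- i) $r(b,y)\in\Upsilon_{\Lambda_\theta}(b)$ for all $(b,y)\in V\times Y$;
- ii) $Tr(b,y)\le Ty-\frac\theta4|r(b,y)-y|$ for all $y\in P(b)$ and $T\in\Lambda$;
- iii) $r(b,y)=y$ for all $y\in\Upsilon_\Lambda(b)$.

In particular, let $T_0\in\mathcal T$ and $y_0\in\Upsilon_{T_0}(b_0)$. For every $\theta>0$ there is a d.c. efficient selection $\sigma:V\to Y$ with $\sigma(b_0)=y_0$, each value of which is $T$-optimal for some $T$ with $|T-T_0|\le\theta$.

*Proof* Put $\varepsilon:=\theta/4$. For $(b,y)\in V\times Y$, define
$$
h^{b,y}(x):=\begin{cases}\max_{T\in\Lambda}Tx,&\text{if }y+x\in P(b),\\+\infty,&\text{otherwise.}\end{cases}
$$
This function satisfies the hypotheses of Lemma 3.3. Set
$$
r(b,y):=y+s_p\big(h^{b,y}_\varepsilon\big).
$$

Write the two norms in (3) as maxima of linear functions. The minimax theorem for a bilinear function on two closed convex sets, one of them compact [16, Corollary 37.3.2], gives
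$$
2\varepsilon\,h^{b,y}_\varepsilon(a)=\max_{T\in\Lambda,\ |\alpha|,|\beta|\le2\varepsilon}\big\{v(b,T+\alpha-\beta)-(T+\alpha-\beta)y+\beta\cdot a\big\}. \tag{7}
$$
Here $T+\alpha-\beta\in\Lambda_\theta$. Formula (7) shows that the family $(h_\varepsilon^{b,y})$, indexed by $V\times Y$, is convex.

Fix $b_0\in V$. A Slater point for $b_0$ is feasible for all nearby $b$. Hence the functions $v(\cdot,S)$, $S\in\Lambda_\theta$, are uniformly bounded above near $b_0$. They are uniformly bounded below at $b_0$, since the concave function $v(b_0,\cdot)$ is continuous on $\mathcal T$. By (F) and (7), the map $(b,y)\mapsto h^{b,y}_\varepsilon\in\mathcal V_p$ is locally Lipschitz. Property $\mathcal D$ now shows that $r$ is d.c.

Let $a:=r(b,y)-y$. By Theorem 3.1 and Lemma 3.3, there is $\zeta\in\partial h^{b,y}(a)$ with $|\zeta|\le3\varepsilon$. In particular, $r(b,y)\in P(b)$. By the sum rule, $\zeta=T+\nu$, where $T\in\Lambda$ and $\nu$ is an outer normal to $P(b)$ at $r(b,y)$. Thus $r(b,y)$ minimizes $T-\zeta\in\Lambda_\theta$ on $P(b)$, which proves i).

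If $y\in P(b)$, then $h^{b,y}(0)=0$, and (4) is ii). Statement iii) follows from ii). For the last assertion, take $\Lambda=\{T_0\}$, decrease $\theta$ if necessary, and put $\sigma:=r(\cdot,y_0)$. $\square$

The density theorem of Arrow, Barankin and Blackwell [17] now takes a parametric form.

**Corollary 4.1** Let $Y=\mathbb R^p$. Suppose that every $P(b)$, $b\in V$, is closed, and that $\mathcal T$ contains all strictly positive functionals. Then there are countably many d.c. efficient selections on $V$ whose values are dense in the efficient set of $P(b)$ for every $b\in V$.

*Proof* Write $\mathcal T$ as an increasing union of non-empty compact convex sets $\Lambda_k$, and let $r_k$ be corresponding maps from Theorem 4.1. Consider the selections $r_k(\cdot,q)$ with $q\in\mathbb Q^p$. By continuity, it suffices to show that $r_k(b,y)\to y$ whenever $y$ is efficient in $P(b)$.

By ii), $Tr_k(b,y)\le Ty$ for $T\in\Lambda_k$. An element of $\mathcal T$ has bounded sublevel sets on $P(b)$, because all nearby functionals are bounded below there. So the sequence is bounded. Each cluster point $y'\in P(b)$ satisfies $T(y-y')\ge0$ for all $T\in\mathcal T$. Hence $y-y'\in Y_+$, and $y'=y$. $\square$

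With one parameter, convexity itself survives, and the dimension of $Y$ plays no role. The proof uses the price-player device of Arrow and Debreu [18].

**Theorem 4.2** Let $J\subset\mathbb R$ be an interval and $t\mapsto b_t$ an affine map from $J$ into $V$. Suppose that every $P(b_t)$ is compactly generated. Let $\Lambda$ be a non-empty, convex, weak\* compact set of strictly positive functionals. Then there is $\sigma:J\to Y$ such that
$$
\sigma(t)\in\Upsilon_\Lambda(b_t)\ \text{ for all }t\in J,\qquad T\sigma\text{ is convex for all }T\in\Lambda.
$$
If $J=[0,1]$, the values $\sigma(0)\in\Upsilon_\Lambda(b_0)$ and $\sigma(1)\in\Upsilon_\Lambda(b_1)$ can be prescribed. If $\Lambda$ contains the closed ball with centre $T_0$ and radius $\theta>0$, then $\sigma$ is d.c. on $\operatorname{int}J$, with control $T_0\sigma/\theta$.

*Proof* Each $P(b_t)$ is closed and convex. Passing to closed convex hulls, we can write $P(b_t)=K_t+Y_+$ with $K_t$ compact and convex. As $\Lambda$ is bounded, the pairing is continuous on $Y\times\Lambda$ for the norm and weak\* topologies. Hence $\Upsilon_\Lambda(b_t)$ is a non-empty compact subset of $K_t$.

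Each convexity inequality, and each endpoint condition, defines a closed subset of the compact space $\prod_t\Upsilon_\Lambda(b_t)$. It is therefore enough to construct $\sigma$ on a finite set $t_0<\dots<t_N$, with given values $y_0$ and $y_N$ at its ends.

For $0<i<N$, write $t_i=\lambda_it_{i-1}+(1-\lambda_i)t_{i+1}$. Given $(y_i,T_i)_{0<i<N}\in\prod_i(K_{t_i}\times\Lambda)$, put
$$
m_i:=\lambda_iy_{i-1}+(1-\lambda_i)y_{i+1}.
$$
Since the graph of $P$ is convex, $m_i\in P(b_{t_i})$. Associate with the given point all $(y_i',T_i')_i$ such that $y_i'$ minimizes $T_i$ on $K_{t_i}$, and $T_i'$ minimizes $T\mapsto T(m_i-y_i)$ on $\Lambda$.

This correspondence acts on a compact convex subset of a locally convex space. It has closed graph and non-empty convex values. By the Fan–Glicksberg theorem [19], it has a fixed point. There, $y_i\in\Upsilon_{T_i}(b_{t_i})$ and
$$
T(m_i-y_i)\ge T_i(m_i-y_i)\ge0\qquad(T\in\Lambda).
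$$
So the piecewise affine interpolant of $t_i\mapsto Ty_i$ is convex, as required.

For the last assertion, $y^*\sigma+T_0\sigma/\theta=(T_0+\theta y^*)\sigma/\theta$ is convex whenever $\|y^*\|\le1$. On a compact subinterval, these functions are uniformly bounded above by their endpoint values. Thus (F) shows that $\sigma$ is continuous on $\operatorname{int}J$. $\square$

We turn to the derivatives. The next theorem applies to the selections of Theorem 4.1 and, when $Z=\mathbb R$, to the d.c. selections of Theorem 4.2. The differentiability properties of d.c. maps used here are known [8]; we include the short argument in the form that we need.

**Theorem 4.3** Let $\sigma:V\to Y$ be a d.c. efficient selection.

- i) At every $b\in V$, the map $\sigma$ is derivable and has one-sided directional derivatives, and $D\sigma(b,\sigma(b))(u)=\{\sigma'(b;u)\}$.
- ii) If $Z$ is separable, there is a set $N$, covered by countably many d.c. hypersurfaces, with the following property. For each $b\in V\setminus N$, the map $\sigma$ is tangentially regular at $(b,\sigma(b))$, and there is a continuous linear operator $G_b:Z\to Y$ such that
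$$
C\sigma(b,\sigma(b))(u)=\{-G_bu\}\qquad(u\in Z).
$$
For every $T$ with $\sigma(b)\in\Upsilon_T(b)$, the functional $TG_b$ is the unique Lagrange $T$-multiplier at $b$.
- iii) If $Y$ and $Z$ are finite-dimensional, then $b\mapsto G_b$ has locally bounded variation, and $\sigma$ has a second-order Taylor expansion at almost every point.

*Proof* Let $\varphi$ be a control of $\sigma$. By (F), $\sigma$ is locally Lipschitz. Fix $u\in Z$, and write $q_\psi(b,t):=(\psi(b+tu)-\psi(b))/t$. Difference quotients of the convex functions $y^*\sigma+\varphi$ are monotone. Hence, for small non-zero $t<\tau$,
$$
\|q_\sigma(b,\tau)-q_\sigma(b,t)\|\le q_\varphi(b,\tau)-q_\varphi(b,t). \tag{8}
$$
So $q_\sigma(b,t)$ converges as $t\downarrow0$. Together with the Lipschitz property, this gives i).

Let $N$ be the set where $\varphi$ is not Gâteaux differentiable. By Zajíček's theorem, it has the stated form. Let $b\notin N$. Since $q_\varphi(b',t)\ge q_\varphi(b',-\tau)$ for $t,\tau>0$, inequality (8) gives
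$$
\limsup_{b'\to b,\ t\downarrow0}\|q_\sigma(b',t)-q_\sigma(b,\tau)\|\le q_\varphi(b,\tau)-q_\varphi(b,-\tau).
$$
The right-hand side tends to zero with $\tau$. Thus
$$
\lim_{b'\to b,\ t\downarrow0}\frac{\sigma(b'+tu)-\sigma(b')}{t}=\sigma'(b;u)=:-G_bu. \tag{9}
$$
Because the base point is free in (9), $G_b$ is additive. It is also positively homogeneous and bounded, so it is a continuous linear operator. By (9), the circatangent cone contains the graph of $-G_b$. By i), that graph is the contingent cone. This proves tangential regularity and the formula.

Let $\sigma(b)\in\Upsilon_T(b)$, and let $L$ be a Lagrange $T$-multiplier at $b$. Then
$$
T\sigma(b+tu)\ge v(b+tu,T)\ge T\sigma(b)-tLu.
$$
Hence $TG_bu\le Lu$ for all $u$, that is, $L=TG_b$. Since a multiplier exists, ii) follows.

A finite convex function on an open convex subset of $\mathbb R^m$ has a gradient of locally bounded variation and, by Alexandrov's theorem, a second-order expansion almost everywhere [20, Chap. 6]. Applying this to each coordinate of $\sigma$ gives iii). $\square$

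**Remark 4.1** The set $N$ is countable if $Z=\mathbb R$, and has Hausdorff dimension at most $m-1$ if $Z=\mathbb R^m$. It cannot be removed in general, since scalar optimal value functions may have kinks.

The following example shows that $T$ must be allowed to vary. It uses the classical construction of a Lipschitz function that is nowhere strictly differentiable.

**Example 4.1** Let $A\subset[-2,2]$ be measurable, with $A$ and its complement both of positive measure in every non-degenerate subinterval of $[-2,2]$. Let $\psi$ satisfy $\psi(0)=0$ and $\psi'(s)=\int_0^s\mathbf 1_A$. With the usual orders, take $D:=[0,1]\times\mathbb R$, $V:=(0,1)$, $g(z,a):=z$, and
$$
f(z,a):=\big(w(z,a)+a,\ w(z,a)-a\big),\qquad w(z,a):=\tfrac12a^2+\psi(a-z)-3z.
$$
The hypotheses of Corollary 4.1 hold. However, for every strictly positive $T$, the circatangent cone to the graph of $\Upsilon_T$ is $\{0\}$ at every point.

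*Proof* Both objectives are convex, continuous and coercive, which gives the first assertion.

Up to a positive factor, $Tf=w-\lambda a$ with $|\lambda|<1$. Since $|\psi'|\le2$, the function $w$ is strictly decreasing in $z$. So the unique solution is $z=b$ and $a(b)=b+s(b)$, where
$$
s(b)+\psi'(s(b))=\lambda-b.
$$
The function $s$ is bi-Lipschitz and takes values in $(-2,2)$. Hence $\Upsilon_T$ is single-valued and Lipschitz, and $a'$ takes each of the values $0$ and $1/2$ on a dense set.

If $(u,y)$ is circatangent at $(b,\Upsilon_T(b))$, the Lipschitz property gives $(\Upsilon_T(b'+tu)-\Upsilon_T(b'))/t\to y$ as $b'\to b$ and $t\downarrow0$. The two coordinates of $\Upsilon_T$ differ by $2a$. Thus $y_1-y_2$ equals both $0$ and $u$. Therefore $u=0$, and then $y=0$. $\square$

With two constraints, the convexity in Theorem 4.2 is lost, even for a linear program with two objectives.

**Example 4.2** With the usual orders, let
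$$
D:=\{(z,x)\in\mathbb R^2\times\mathbb R:|z_1|-1\le x\le1-|z_2|\},\qquad V:=\{b:|b_1|+|b_2|<2\},
$$
$g(z,x):=z$, and $f(z,x):=(x,-x)-2(z_1+z_2)(1,1)$. There is no efficient selection $\sigma$ on $V$ such that $T\sigma$ is convex for all $T$ near $(1,1)$.

*Proof* Let $(z,x)$ be feasible for $b$, and put $\delta:=b_1+b_2-z_1-z_2$. There is $(b,x')\in D$ with $|x'-x|\le\delta$, and then $f(b,x')\le f(z,x)-\delta(1,1)$. So every efficient selection has the form $\sigma(b)=f(b,x(b))$.

Convexity of $(1+\lambda,1-\lambda)\sigma$ for $\lambda$ of both signs makes $x(\cdot)$ affine. Averaging over $(\pm3/2,0)$ gives $x(0)\ge1/2$. Averaging over $(0,\pm3/2)$ gives $x(0)\le-1/2$, a contradiction. $\square$

With two constraints and infinitely many objectives, delta-convexity is lost too. The construction is modelled on the classical function $y_1y_2\log|y|$, whose Laplacian is bounded near the origin while its mixed derivative is not.

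**Theorem 4.4** Let $Y:=\mathbb R\times C_0(\mathbb R^2)$, with the maximum norm and the cone $Y_+:=\{(t,a):t\ge\|a\|\}$. Let $Z:=\mathbb R^2$, with the usual order, and $V:=(0,1)^2$. There is a program (1), with $D$ compact and $f,g$ continuous, such that no efficient selection is d.c. on any non-empty open convex subset of $V$.

*Proof* Write $\tau_ba:=a(\cdot-b)$ and
$$
\Delta_\rho a:=a(\rho,\rho)+a(-\rho,-\rho)-a(\rho,-\rho)-a(-\rho,\rho).
$$

*Step 1: a compact set with large mixed differences.* Choose smooth functions $F,\psi$ supported in $\{|y|\le2\}$, with
$$
F(y)=y_1y_2,\qquad\psi(y)=1-|y|^2\qquad(|y|\le1).
$$
Let $w$ be a smooth probability density supported in $\{|y|\le1/2\}$. Put
$$
A:=\{F+\psi*\gamma:\gamma\text{ measurable},\ |\gamma|\le w\},\qquad
K:=\Big\{\sum_{k\ge1}4^{-k}a_k(2^k\,\cdot):a_k\in A\Big\}.
$$
The members of $A$ are supported in $\{|y|\le3\}$ and have a common Lipschitz constant. The set $A$ is closed, because the admissible $\gamma$ form a weakly compact subset of $L^2$. Thus $A$ and $K$ are compact convex subsets of $C_0(\mathbb R^2)$, and the members of $K$ also have a common Lipschitz constant.

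On $\{|y|\le1/2\}$, the function $\psi*\gamma$ is an affine function plus a multiple of $|y|^2$. Hence $\Delta_\rho a=4\rho^2$ for $a\in A$ and $0<\rho\le1/4$.

Take $\rho=2^{-N-2}$. In a member of $K$, each of the first $N$ terms contributes $4\rho^2$ to $\Delta_\rho$, and the remaining terms together contribute $O(4^{-N})$. Consequently,
$$
\Delta_\rho a=\rho^2\big(4N+O(1)\big)\quad\text{uniformly for }a\in K. \tag{10}
$$

*Step 2: convexity.* We claim that, for some constant $C$, the function
$$
(b,a)\longmapsto\operatorname{dist}(a,\tau_bK)+C|b|^2 \tag{11}
$$
is convex. For a finite signed measure $\mu$, the support function of $\tau_bA$ is
$$
h_0(b,\mu)=\int F(y-b)\,d\mu(y)+\int\Big|\int\psi(y-z)\,d\mu(y)\Big|\,w(z-b)\,dz.
$$
It is smooth in $b$. Let $B$ be the closed disc of radius $3$ about $b$, and put
$$
m:=\mu(B),\qquad d:=\int_B|y-b|\,d|\mu|(y).
$$
For $|z-b|\le1/2$, the inner integral equals $m(1-|z-b|^2)+O(d)$. Therefore, for every unit vector $e$,
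$$
\begin{aligned}
\partial_e^2h_0(b,\mu)&=2me_1e_2+|m|\int(1-|z|^2)\,\partial_e^2w(z)\,dz+O(d)\\
&=2me_1e_2-2|m|+O(d)\le C_0d,
\end{aligned}
$$
where $C_0$ depends only on $F,\psi,w$.

The support function of $\tau_bK$ is $h(b,\mu)=\sum_k4^{-k}h_0(2^kb,\mu_k)$, where $\mu_k$ is the image of $\mu$ under $y\mapsto2^ky$. Put $\omega(y):=|y|\mathbf 1_{\{|y|\le3\}}$. The second derivative of the $k$-th term in the direction $e$ is at most
$$
C_0\int\omega(2^k(y-b))\,d|\mu|(y).
$$
Moreover, $\sum_k\omega(2^ky)\le6$ for every $y$. Passing to the limit from partial sums, we find that $3C_0|b|^2-h(b,\mu)$ is convex in $b$ whenever $\|\mu\|\le1$. Since
$$
\operatorname{dist}(a,\tau_bK)=\sup_{\|\mu\|\le1}\Big\{\int a\,d\mu-h(b,\mu)\Big\},
$$
the claim holds with $C=3C_0$.

*Step 3: the program.* The function (11) is Lipschitz in $b\in[0,1]^2$, uniformly in $a$. So, for large $M$, the convex function
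$$
\Theta(z,a):=\operatorname{dist}(a,\tau_zK)+C|z|^2-M(z_1+z_2)
$$
is non-increasing in $z_1$ and $z_2$ on that square. Let $\widetilde K$ be the closed convex hull of $\bigcup_{z\in[0,1]^2}\tau_zK$, which is compact. Define
$$
D:=[0,1]^2\times\widetilde K,\qquad f(z,a):=(\Theta(z,a),a),\qquad g(z,a):=z.
$$
This program is convex and satisfies Slater's condition on $V$.

Let $(z,a)$ be feasible for $b$, and let $a'$ be a point of $\tau_bK$ nearest to $a$. Then
$$
\Theta(z,a)\ge\Theta(b,a)=\Theta(b,a')+\|a-a'\|,
$$
so $f(z,a)-f(b,a')\in Y_+$. Hence the second component of every efficient point of $P(b)$ lies in $\tau_bK$.

*Step 4: no selection is d.c.* Suppose that an efficient selection is d.c. on a non-empty open convex set $U\subset V$, with control $\varphi$. Write its second component as $a_b=\tau_bk_b$, with $k_b\in K$. Choose a smooth probability density $\chi$ with compact support in $U$. For small $z$, put
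$$
\Phi(z):=\int\chi(y)\,a_{y-z}(y)\,dy=\int\chi(b+z)\,k_b(z)\,db.
$$
Let $\delta_u^2$ denote the centred second difference with step $u$. For each $y$, the functions $b\mapsto\varphi(b)\pm a_b(y)$ are convex. The first expression for $\Phi$ therefore gives
$$
|\delta^2_u\Phi(0)|\le\int\chi\,\delta_u^2\varphi=\int\varphi\,\delta_u^2\chi=O(|u|^2).
$$
Taking $u=(\rho,\rho)$ and $u=(\rho,-\rho)$, we obtain $\Delta_\rho\Phi=O(\rho^2)$.

On the other hand,
$$
\chi(b+z)k_b(z)=\chi(b)k_b(z)+k_b(0)\big(\chi(b+z)-\chi(b)\big)+O(|z|^2)
$$
uniformly in $b$, because the functions $k_b$ have a common Lipschitz constant. Applying $\Delta_\rho$ in $z$ to the middle term gives $O(\rho^2)$. The second expression for $\Phi$ and (10) now yield
$$
\Delta_\rho\Phi=\rho^2\big(4N+O(1)\big)\qquad(\rho=2^{-N-2}).
$$
This is a contradiction as $N\to\infty$. $\square$

**Remark 4.2** In this program, all functionals near $T_0(t,a):=t$ are strictly positive. So Theorem 4.2 gives a d.c. efficient selection along each open segment. Also, for fixed $k\in K$, the map $b\mapsto f(b,\tau_bk)$ is a Lipschitz selection of $\Upsilon_{T_0}$ on all of $V$. The obstruction is therefore of second order, and it needs two parameters.

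## 5 Conclusions

Under the closedness, boundedness and compactness assumptions stated above, a convex vector program has a d.c. efficient selection if it has finitely many objectives, or if it has one parameter and admits a ball of strictly positive functionals. The restrictions on objectives and parameters cannot both be removed. The scalarizing functional needs only an arbitrarily small freedom, but it does need some.

The selections have the first- and second-order differentiability of a scalar optimal value. In separable parameter spaces, outside countably many d.c. hypersurfaces, their circatangent derivative is given by one operator. That operator yields the Lagrange multiplier of every strictly positive functional supporting the selected point.

Our results concern selections, and we have not computed the circatangent derivative of the whole efficient set-valued map. Two further questions remain. The constants produced by the induction in Theorem 3.1 grow very quickly with the dimension, and we do not know the best size of the control function. We also do not know whether the failure in Theorem 4.4 can occur with a Hilbert objective space and finitely many constraints.
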